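# Homogeneous Multipoint Volatility Estimators and a Poisson Law for the Peaks of the Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the theory of most efficient homogeneous volatility estimators from OHLC prices to the most prominent peaks of the price. The main tool is an exact law for the Wiener process with arbitrary drift: the Rogers–Satchell product $2H(H-C)$ is the first point of a Poisson process, whose other points are explicit quadratic functions of the high, the close and the prominences of the lower peaks. This gives the joint distribution of all the prominences, and exact chi-square inference that uses no time stamps. We find the most efficient homogeneous estimators for any number of peaks. They are asymptotically nine times more efficient than realized variance with the same number of prices, and this efficiency is attained by estimators that are exactly unbiased for all drifts.

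## 1. Introduction

A trading period is commonly summarized by its open, high, low and close (OHLC) prices. Let $H,L,C$ be the high, low and close of the log-price, measured from the open. Saichev, Sornette and Filimonov (2009), hereafter SSF, found the most efficient homogeneous estimators of volatility based on these three values. They noted that their approach should extend to $m>3$ recorded prices, but did not say which prices should be recorded.

One of their benchmarks, the estimator $H(H-C)+L(L-C)$ of Rogers and Satchell (R&S) (1991), is unbiased for every drift. The reason is that $2H(H-C)/\sigma^2$ is a standard exponential variable independent of $C$ (Seshadri, 1988). Now the high is only the summit of the highest peak of the path. What do the other peaks say about the volatility, and does this exact law have a continuation that involves them?

We show that it does. Let $P_1>P_2>\dots$ be the prominences of the other peaks, in the topographic sense, and put
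$$U_k=H+\sum_{j=1}^{k}(P_j-P_k).$$
For a Wiener process on the unit interval with any drift, the numbers $2U_k(U_k-C)/\sigma^2$ form a Poisson process of unit rate, independent of $C$. We then solve the SSF problem for the $m=2k+2$ prices given by the $k+1$ most prominent peaks, the valleys between them and the close. The smallest relative variance of a homogeneous estimator of $\sigma^2$ is asymptotic to $2/(9m)$, against $2/m$ for equidistant prices. The gain is already large for $k=1$. At zero drift, the volatility estimator
$$\sqrt{\pi/72}\,\big(2H-C+4P_1\big)$$
is unbiased with relative variance $0.0313$, about half of the lowest bound $0.0620$ found by SSF for OHLC estimators.

These results build on two lines of work. The first concerns estimation. Meilijson (2011) improved the estimator of Garman and Klass (1980) and computed the Cramér–Rao bound $0.2361$ per OHLC period, which amounts to $0.71/m$ when $m$ prices are recorded. Li, Wang and Zhang (2024) and Bollerslev, Li and Li (2024) developed optimal OHLC estimators of spot volatility. Saichev et al. (2014) used the extremes of the detrended path, which depend on the clock. Fukasawa (2010) showed that sampling at hitting times lowers $2/m$ to $2/(3m)$.

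The second line concerns Brownian extrema. The renewal structure of the extrema of depth at least $c$ is due to Neveu and Pitman (1989), and Le Doussal, Monthus and Fisher (1999) studied it by repeatedly erasing the smallest swing. Our Lemma A.2 is a version of these results. Łochowski and Miłoś (2013) proved limit theorems that recover the quadratic variation from the swings larger than $c$. Prominences are also the lengths of the bars in persistent homology. Baryshnikov (2019) computed the intensity of these bars for Brownian motion with drift, and Perez (2021) obtained the distribution of each single ranked length at zero drift. Finally, the Poisson process that we obtain for $C=0$ is the one in the line-breaking construction of Aldous (1991). There, and in Pitman (1999), chi distributions arise from sampling at independent random points, whereas our statistics involve neither a clock nor randomization. To our knowledge, the Poisson law, the resulting joint distribution of the prominences on a fixed interval, and the estimators below are new.

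Section 2 contains the definitions and Section 3 the Poisson law. Section 4 derives the most efficient estimators, and Section 5 studies their efficiency and the effect of drift. Section 6 draws conclusions. The Appendix proves three lemmas on the peaks of the Wiener process.

## 2. Peaks of log-price processes: models, definitions and properties

### 2.1. The log-price process

We take the observation interval as the unit of time and consider
$$X(t)=\mu t+\sigma W(t),\qquad 0\le t\le1,\qquad \gamma=\mu/\sigma,$$
where $W$ is the standard Wiener process. As in SSF, quantities computed with $\sigma=1$ are called *canonical*, and $\mathrm E[\,\cdot\,|\gamma]$ is the canonical expectation. The canonical law with drift $\gamma$ has density $e^{\gamma C-\gamma^2/2}$ with respect to the driftless law. In particular, the law of the path given $C$ does not depend on the drift.

### 2.2. Prominences and skeletons

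**Definition 2.1.** The *prominence* of an instant $t$ is the least height that must be lost, moving from $t$ in either direction, in order to reach a higher price:
$$\inf\Big\{X(t)-\min_{[s\wedge t,\,s\vee t]}X\ :\ X(s)>X(t)\Big\},\qquad \inf\emptyset=\infty .$$
An instant of positive prominence is a *peak*.

Peaks are local maxima, and these almost surely have distinct heights. Thus only the high has infinite prominence. By the Appendix, finitely many prominences exceed any $c>0$, and they are almost surely distinct. We rank the finite positive ones as $P_1>P_2>\dots\to0$ and define
$$U_k=H+\sum_{j=1}^k(P_j-P_k),\qquad R_k=2U_k-C,\qquad G_k=2U_k(U_k-C). \tag{1}$$
Then
$$U_1=H,\qquad U_{j+1}-U_j=j(P_j-P_{j+1}),\qquad R_k^2=C^2+2G_k. \tag{2}$$

**Definition 2.2.** The *skeleton of order* $k\ge1$ is the vector of $m=2k+2$ log-prices
$$Z_k=(h_0,l_1,h_1,\dots,l_k,h_k,C).$$
Here $h_0,\dots,h_k$ are the heights of the $k+1$ most prominent peaks in chronological order, and $l_i$ is the minimum of $X$ between the peaks $h_{i-1}$ and $h_i$.

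The skeleton determines $H,P_1,\dots,P_k$, by Lemma A.1.

**Example 2.1.** The polygonal path through $0,6,2,10,8,9,4$ has $H=10$, $C=4$, $P_1=4$ and $P_2=1$. Hence $U_2=13$ and $Z_1=(6,2,10,4)$.

**Remark 2.1.** Skeletons are unchanged when $X(t)$ is replaced by $X(\Lambda(t))$, for any increasing homeomorphism $\Lambda$ of $[0,1]$, even one that depends on the path. All our results therefore hold for such processes. By conditioning, the driftless results also hold for $X=\int\sigma(t)\,dW$ with any positive volatility process independent of $W$. In that case $\sigma^2$ stands for the integrated variance.

### 2.3. Homogeneous multipoint estimators

**Definition 2.3.** A *homogeneous estimator* of $\sigma^q$, where $q=1$ for the volatility and $q=2$ for the variance, is a function of the skeleton of the form
$$\hat e=P_k^{\,q}\,\varphi(\zeta),\qquad \zeta=Z_k/P_k .$$
We call $\zeta$ the *shape* of the skeleton and, following SSF, $\varphi$ the *diagram* of the estimator. The *lowest bound* $V_{k,q}(\gamma)$ is the infimum of $\mathrm{Var}[\hat e|\gamma]$ over the homogeneous estimators with $\mathrm E[\hat e|\gamma]=1$.

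## 3. The Poisson law and multipoint R&S estimators

**Theorem 3.1.** *For all $\mu$ and $\sigma>0$, the variables*
$$\frac{G_1}{\sigma^2},\quad\frac{G_2-G_1}{\sigma^2},\quad\frac{G_3-G_2}{\sigma^2},\quad\dots$$
*are independent standard exponential variables, and the whole sequence is independent of $C$.*

**Proof.** By Section 2.1 we may take $\sigma=1$ and $\mu=0$. We first observe $W$ on $[0,T]$, where $T$ is an independent exponential time. Fix $c>0$, let $n=n(c)$ be the number of finite prominences at least $c$, and put
$$U(c)=H+\sum_{j=1}^n(P_j-c),\qquad G(c)=2U(c)\big(U(c)-C\big).$$
By Lemmas A.2 and A.3, on the event $\{n(c)=n\}$ the vector $(C,H,P_1,\dots,P_n)$ has a density of the form
$$f_{n,c}\big(2U(c)-C\big)\prod_{j=1}^nR_j$$
on the domain $H>\max(0,C)$, $P_1>\dots>P_n>c$.

By (2) and the relation $U(c)-U_n=n(P_n-c)$, an affine change of variables maps this domain onto
$$\max(0,C)<U_1<\dots<U_n<U(c).$$
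For fixed $C$ we have $dG_j=2R_j\,dU_j$, so passing from the $U_j$ to the $G_j$ removes the product from the density. Hence, given $(n,C,U(c))$, the ratios $G_1/G(c),\dots,G_n/G(c)$ are the order statistics of $n$ independent uniform variables on $[0,1]$.

We now let $c\to0$, using the stopping times $\alpha_i,\beta_i$ of Section A.1 for the unstopped process $W$. By (A.2), the variables $(\alpha_{i+1}-\alpha_i)/c^2$ are i.i.d. with mean $2$, and the variables $(\max_{[\alpha_i,\beta_i]}W-W(\alpha_i))/c$ are i.i.d. with mean $1$. Their laws do not depend on $c$. Moreover, $U(c)/c$ lies between the sums of the first $n$ and the first $n+1$ variables of the second sequence. The law of large numbers gives, in probability,
$$c^2n\to T/2,\qquad U(c)/(cn)\to1,\qquad\text{and so}\qquad G(c)/n\to T .$$

As $n\to\infty$, the $k$ smallest uniform order statistics, multiplied by $n$, converge in law to the first $k$ points of a unit Poisson process. The variable $C\sqrt{n/G(c)}$ is a function of the conditioning variables, and it tends to $C/\sqrt T$. Therefore $(G_1,\dots,G_k)/T$ is distributed as those Poisson points and is independent of $C/\sqrt T$. By scaling, these normalized variables have the joint law of $(G_1,\dots,G_k)$ and $C$ on the unit interval. $\square$

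Since $P_j\to0$, the relations (2) can be inverted. Summation by parts then gives the following description of all the prominences by one Gaussian variable and one Poisson process.

**Theorem 3.2.** *With $R_j=\sqrt{C^2+2G_j}$ and $(G_j)$ as in Theorem 3.1, we have $H=(C+R_1)/2$ and*
$$2P_k=\sum_{j\ge k}\frac{R_{j+1}-R_j}{j}=\sum_{j>k}\frac{R_j}{j(j-1)}-\frac{R_k}{k}. \tag{3}$$

**Remark 3.1.** At zero drift, $R_k/\sigma$ has the chi distribution with $2k+1$ degrees of freedom. For $k=1$ this is the fixed-time form of the theorem of Pitman (1975) on $2H-C$.

**Example 3.1.** The variance estimator $\hat D_k=G_k/k$ satisfies
$$2k\hat D_k/\sigma^2\sim\chi^2_{2k}\qquad\text{for every drift.}$$
It is unbiased, has relative variance $1/k$, and provides exact confidence intervals. When $\mu=0$, the ratio $C/\sqrt{\hat D_k}$ has exactly Student's distribution with $2k$ degrees of freedom. By Remark 2.1, these laws survive an unknown intraday volatility pattern, whereas the chi-square law of realized variance does not. The average of $\hat D_1$ over the paths $X$ and $-X$ is the R&S estimator.

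## 4. Diagrams of most efficient homogeneous multipoint estimators

The estimator $\hat D_k$ does not exhaust the skeleton, because by (3) the value of $P_k$ carries information on the Poisson points beyond the $k$-th. To use it we need the law of the skeleton itself.

Fix $k$ and write $P=P_k$, $R=R_k$. Among the $2k$ inner legs of the skeleton, the shortest has length $P$, and the excesses of the other $2k+1$ legs at level $P$ add up to $R$ (see the Appendix for these terms). We parametrize the shape $\zeta$ by the index of the shortest inner leg and by these excesses divided by $P$. Let $d\zeta$ be the corresponding product of counting and Lebesgue measures. Lebesgue measure on skeletons is then $P^{2k+1}\,dP\,d\zeta$. Put
$$x=C/P,\qquad y=R/P,\qquad \tau=P^{-2}.$$
Both $x$ and $y$ are functions of the shape.

Let $\nu_y$ be the probability law with Laplace transform
$$\int_0^\infty e^{-\lambda^2\tau/2}\,\nu_y(d\tau)=\Big(\frac{\lambda}{\sinh\lambda}\Big)^{2k}e^{-y(\lambda\coth\lambda-1)}. \tag{4}$$
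The expansions
$$\frac{\lambda}{\sinh\lambda}=\prod_{j\ge1}\Big(1+\frac{\lambda^2}{\pi^2j^2}\Big)^{-1},\qquad \lambda\coth\lambda-1=\sum_{j\ge1}\frac{2\lambda^2}{\lambda^2+\pi^2j^2}$$
show that $\nu_y$ is the law of the sum of two independent subordinators, taken at times $2k$ and $y$. Expanding (4) at $\lambda=0$ gives its mean and variance,
$$\bar\tau=\tfrac23(k+y),\qquad \mathrm{Var}=\tfrac4{45}(k+2y). \tag{5}$$

**Theorem 4.1.** *The canonical joint law of $(\zeta,\tau)$ is*
$$\exp\big(\gamma x\tau^{-1/2}-\gamma^2/2-y\big)\,\tau^{-1}\,\nu_y(d\tau)\,d\zeta. \tag{6}$$
*In particular, for every $k$, the three numbers $(C,R_k,P_k)$ are sufficient for $(\mu,\sigma)$ when the skeleton is observed.*

**Proof.** It is enough to treat $\gamma=0$. Observe $W$ up to an exponential time $T$ of rate $\lambda^2/2$, and let $c$ be the largest multiple of $2^{-i}$ below $P$. On the event $P_{k+1}<c$, the skeleton is the zigzag of Lemma A.2 at level $c$, so on this event it has the density (A.1) with $n=k$. As $i\to\infty$ these events increase to an event of probability one, and $c\uparrow P$. The skeleton on $[0,T]$ therefore has density
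$$\lambda^2\Big(\frac{\lambda}{\sinh\lambda P}\Big)^{2k}e^{-R\lambda\coth\lambda P}. \tag{7}$$

This skeleton is distributed as $\sqrt T$ times an independent skeleton on $[0,1]$. For the latter, and for a bounded set $A$ of shapes,
$$\Pr\{\zeta\in A,\ \sqrt T\,P>a\}=\mathrm E\big[e^{-\lambda^2a^2\tau/2};\ \zeta\in A\big].$$
Differentiating at $a=1$ and using (7), we get
$$\mathrm E\big[\tau e^{-\lambda^2\tau/2};\ \zeta\in A\big]=\int_A\Big(\frac{\lambda}{\sinh\lambda}\Big)^{2k}e^{-y\lambda\coth\lambda}\,d\zeta .$$
Comparison with (4) proves (6). Sufficiency follows from the factorization criterion. $\square$

Define
$$g_j(y)=\frac{2^{-j/2}}{\Gamma(1+j/2)}\int_0^\infty\lambda^{j+1}\Big(\frac{\lambda}{\sinh\lambda}\Big)^{2k}e^{-y\lambda\coth\lambda}\,d\lambda,$$
$$g_j(x,y;\gamma)=e^{-\gamma^2/2}\sum_{i\ge0}\frac{(\gamma x)^i}{i!}\,g_{i+j}(y).$$
The series converges absolutely, since $g_j(y)\le(j+1)!\,y^{-j-2}/\Gamma(1+j/2)$.

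**Theorem 4.2.** *The most efficient homogeneous estimator of $\sigma^q$ that is unbiased at $\gamma$ has the diagram*
$$\varphi=\frac1{\mathcal E}\,\frac{g_q(x,y;\gamma)}{g_{2q}(x,y;\gamma)},\qquad \mathcal E=\int\frac{g_q^2(x,y;\gamma)}{g_{2q}(x,y;\gamma)}\,d\zeta,$$
*and $V_{k,q}(\gamma)=1/\mathcal E-1$. At $\gamma=0$ the diagram depends on the single variable $y$.*

**Proof.** Insert $\tau^{-1-j/2}=\int_0^\infty p^{j/2}e^{-p\tau}dp/\Gamma(1+j/2)$ into (6), put $p=\lambda^2/2$, and expand the drift factor. This gives
$$\mathrm E[P^j\varphi(\zeta)|\gamma]=\int\varphi\,g_j(x,y;\gamma)\,d\zeta .$$
The rest is the argument of SSF. For an unbiased estimator, the Schwarz inequality yields
$$1=\Big(\int\varphi g_q\,d\zeta\Big)^2\le\mathcal E\int\varphi^2g_{2q}\,d\zeta=\mathcal E\,\mathrm E[\hat e^2|\gamma],$$
with equality for the stated diagram. Here $\mathcal E\le1$, because $g_q^2\le g_0g_{2q}$. $\square$

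## 5. Efficiency and bias of homogeneous multipoint estimators

### 5.1. A linear volatility estimator

Let $e_k=\sqrt2\,k!/\Gamma(k+\tfrac12)$ be the mean of $\chi_{2k+1}$, and let $I_k=\int_0^\infty c\,\cosh^{-2k}c\;dc$. Integrating $c\,(\cosh^{-2k}c)''$ by parts gives
$$2k(2k+1)I_{k+1}=4k^2I_k-1,\qquad I_1=\ln2. \tag{8}$$

**Theorem 5.1.** *At zero drift, the estimator $\hat\sigma_k=(R_k+4kP_k)/(3e_k)$ is unbiased, and*
$$\mathrm{Var}[\hat\sigma_k|0]=\frac{6k+1+24k^2I_k}{9e_k^2}-1 .$$

**Proof.** By Remark 3.1, $\mathrm ER_j=e_j$ and $\mathrm ER_k^2=2k+1$. Since $e_j=2je_{j-1}/(2j-1)$,
$$\frac{e_j}{j(j-1)}=2\Big(\frac{e_{j-1}}{j-1}-\frac{e_j}{j}\Big).$$
The expectation of (3) thus telescopes to $\mathrm EP_k=e_k/(2k)$, which proves unbiasedness.

Under the density (7) with $\lambda=1$, we have $\Pr\{P>c\}=\cosh^{-2k}c$. Given $P$, the variable $R$ is gamma distributed with shape $2k+1$ and scale $\tanh P$. Second moments on the unit interval are half of those on $[0,T]$, because $\mathrm ET=2$. Using (8), we obtain
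$$\mathrm EP_k^2=I_k,\qquad \mathrm E[P_kR_k]=k(2k+1)(I_k-I_{k+1})=kI_k+\tfrac12 .$$
Expanding the square completes the proof. $\square$

| Volatility estimator | Prices recorded | Canonical variance at $\gamma=0$ |
|---|---|---|
| Most efficient OHLC (SSF) | 3 | 0.0620 |
| $\hat\sigma_1$ | 4 | $\pi(7+24\ln2)/72-1\approx0.0313$ |
| $\hat\sigma_2$ | 6 | 0.0152 |
| $\hat\sigma_3$ | 8 | 0.0099 |

### 5.2. Estimators that are unbiased for all drifts

The quasi-unbiased estimators of SSF remove the bias at finitely many values of $\gamma$. Theorem 3.1 lets us remove it at all values. Put $B=\sqrt{2G_k}$, which is distributed as $\sigma\chi_{2k}$, and $b_q=\mathrm E\chi_{2k}^q=2^{q/2}\Gamma(k+q/2)/\Gamma(k)$. Define the bounded function
$$J(a)=\frac k2\int_0^1\!\!\int_0^1\frac{(wz)^{k-1}\,w^{(q-1)/2}\,dw\,dz}{\sqrt{(1-z)(1-wz)+a^2(1-z)^2}}$$
and the homogeneous estimator
$$\hat e_{k,q}=\frac{B^q}{b_q}\left[1+\frac{2q}3\left(\frac{2kP_k}{B}-J\Big(\frac CB\Big)\right)\right]. \tag{9}$$

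**Theorem 5.2.** *For every $k\ge1$ and $q\in\{1,2\}$, the estimator (9) is unbiased for $\sigma^q$, whatever $\mu$ and $\sigma$ may be. For each fixed $\gamma$,*
$$\mathrm{Var}[\hat e_{k,q}|\gamma]=\frac{q^2}{36k}+O(k^{-3/2}).$$

**Proof.** Take $\sigma=1$.

*Unbiasedness.* Let $N_s$ be the number of points $G_j$ in $(G_k,G_k+s]$. By (3),
$$2P_k=\int_0^\infty\frac{ds}{(k+N_s)\sqrt{C^2+2(G_k+s)}} .$$
By Theorem 3.1, $N_s$ is a Poisson variable of mean $s$, independent of $(C,G_k)$. Hence $\mathrm E[1/(k+N_s)]=\int_0^1z^{k-1}e^{-s(1-z)}dz$, and
$$\mathrm E\big[2kP_kB^{q-1}\,\big|\,C\big]=\frac{k}{\Gamma(k)}\int_0^1\!\!\int_0^\infty\!\!\int_0^\infty\frac{(2g)^{(q-1)/2}(gz)^{k-1}e^{-g-s(1-z)}}{\sqrt{C^2+2(g+s)}}\,dg\,ds\,dz .$$
Substitute $g=wG$ and $s=(1-w)G/(1-z)$. The Jacobian is $G/(1-z)$, the exponent becomes $-G$, and $g+s=G(1-wz)/(1-z)$. The integral becomes
$$\int_0^\infty(2G)^{q/2}J\Big(\frac{C}{\sqrt{2G}}\Big)\frac{G^{k-1}e^{-G}}{\Gamma(k)}\,dG=\mathrm E\big[B^qJ(C/B)\,\big|\,C\big].$$
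Therefore $\mathrm E[\hat e_{k,q}\,|\,C]=\mathrm E[B^q]/b_q=1$.

*Variance.* Write $G_j=j+S_j$ and $S_j=\eta_1+\dots+\eta_j$, where the $\eta_i$ are independent centered exponential variables. The inequality
$$\Big|\sqrt a-\sqrt b-\frac{a-b}{2\sqrt b}\Big|\le\frac{(a-b)^2}{2b^{3/2}}$$
gives $R_j=\sqrt{2j}+S_j/\sqrt{2j}+O(j^{-1/2})$ in $L^4$, and the same expansion for $B$ with $j=k$. We insert this into the last expression in (3) and use
$$\sum_{j>k}\frac{j^{1/2}}{j(j-1)}=2k^{-1/2}+O(k^{-3/2}),\qquad \sum_{j\ge i}\frac{j^{-1/2}}{j(j-1)}=\tfrac23i^{-3/2}+O(i^{-5/2}).$$
We obtain, in $L^4$,
$$\frac B{\sqrt{2k}}=1+\frac{S_k}{2k}+O(k^{-1}),\qquad \sqrt{2k}\,P_k=1-\frac{S_k}{6k}+Y_k+O(k^{-1}). \tag{10}$$
Here $Y_k=\frac{\sqrt k}3\sum_{i>k}i^{-3/2}\eta_i$ is independent of $S_k$ and has variance $1/(18k)+O(k^{-2})$.

In the variables $\rho=wz$ and $v=(1-z)/(1-wz)$,
$$J(a)=\frac k2\int_0^1\!\!\int_0^1\frac{w^{(q-1)/2}}{z}\,\frac{\rho^{k-1}\,d\rho\,dv}{\sqrt{v+a^2v^2}} .$$
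The first fraction in the integrand lies between $\rho$ and $1/\rho$. Thus, for $k\ge2$, the ratio of $J(a)$ to $\operatorname{arsinh}(a)/a$ lies between $k/(k+1)$ and $k/(k-1)$. In particular $J(a)=1+O(k^{-1}+a^2)$.

Since $\mathrm EB^{-2}=1/(2k-2)$ and $B$ is independent of $C$, replacing $J$ by $1$ changes (9) by $O(k^{-1})$ in $L^2$. Then (10) gives
$$\hat e_{k,q}=1+q\Big(\frac{S_k}{18k}+\frac23Y_k\Big)+O(k^{-1})\qquad\text{in }L^2 .$$
The expression in parentheses has variance $(1+8)/(324k)+O(k^{-2})$, as required. $\square$

### 5.3. The lowest bounds

**Theorem 5.3.** *For every fixed $\gamma$, as $k\to\infty$,*
$$V_{k,2}(\gamma)\sim\frac1{9k},\qquad V_{k,1}(\gamma)\sim\frac1{36k}.$$
*Hence the estimator (9), which does not involve $\gamma$, is asymptotically as efficient as the best homogeneous estimator designed for the true $\gamma$.*

**Proof.** Theorem 5.2 gives the upper bounds. For the lower bounds we work under the driftless law and put
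$$\xi=\frac{6\sqrt k}{q}\Big[(\tau/\bar\tau)^{q/2}-1\Big].$$

Let $k\to\infty$ and $y/k\to2$. By (5), the relative variance of $\nu_y$ is asymptotic to $1/(9k)$. The central limit theorem for the two subordinators then shows that $\xi$ is asymptotically standard normal under $\nu_y$.

By (6), the law of $\tau$ given $\zeta$ is proportional to $(\bar\tau/\tau)\,\nu_y(d\tau)$. The weight $\bar\tau/\tau$ tends to $1$ in $\nu_y$-probability. Its mean is
$$\int_0^\infty\!\!\int e^{-p\tau/\bar\tau}\,\nu_y(d\tau)\,dp,$$
which tends to $1$ by dominated convergence. Indeed, by (4) and $\sinh\lambda/\lambda\ge1+\lambda^2/6$, the inner integral is at most $(1+pk/(3\bar\tau))^{-2}$. The weight therefore tends to $1$ in $L^1(\nu_y)$, and $\xi$ is asymptotically standard normal given $\zeta$.

By (10) and $R_k^2=B^2+C^2$, we have $y/k\to2$ and $\tau/\bar\tau\to1$ in probability. Hence $C'=x\bar\tau^{-1/2}$, which is a function of the shape, tends to $C$ in probability. Choose $\varepsilon_k\to0$ with $\Pr\{|y/k-2|\le\varepsilon_k\}\to1$. Fix $M>0$ and let
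$$A_k=\{|y/k-2|\le\varepsilon_k,\ |C'|\le M\}.$$

Any homogeneous estimator $\hat e=\tau^{-q/2}\varphi(\zeta)$ satisfies
$$\frac{36k}{q^2}(\hat e-1)^2=(\bar\tau/\tau)^q\big(\xi-a(\zeta)\big)^2$$
for some function $a$ of the shape. On $A_k\cap\{|\xi|\le M\}$ we have, uniformly,
$$(\bar\tau/\tau)^qe^{\gamma C-\gamma^2/2}=(1+o(1))\,e^{\gamma C'-\gamma^2/2}.$$
The conditional moments of $\xi$ truncated at $M$ converge, uniformly on $A_k$, to those of a standard normal variable $N$. Consequently
$$\inf_a\mathrm E\big[(\xi-a)^2\mathbf 1_{|\xi|\le M}\,\big|\,\zeta\big]\to\mathrm E\big[N^2\mathbf 1_{|N|\le M}\big]$$
uniformly on $A_k$. Integrating over $A_k$ gives
$$\liminf_{k\to\infty}\frac{36k}{q^2}V_{k,q}(\gamma)\ge\mathrm E\big[N^2\mathbf 1_{|N|\le M}\big]\,\Pr\{|N+\gamma|\le M\}.$$
It remains to let $M\to\infty$. $\square$

## 6. Conclusions

The exponential law behind the R&S estimator is the first of an infinite sequence of independent exponential laws, obtained by ranking the peaks of the price by prominence. Recording the leading peaks and valleys gives a multipoint version of the SSF theory that is exactly solvable at every order and has three sufficient statistics. With $m$ prices, the lowest bound for estimating the variance is asymptotic to $2/(9m)$. Exact unbiasedness for all drifts costs nothing to this order.

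The results have limits. Skeletons must be extracted from the intraday path, so they cannot be recovered from existing OHLC records. Our optimality statements concern estimators based on the skeleton, and not all possible rules for choosing $m$ prices. The variance estimator (9) can be negative, although by Theorem 5.2 this has vanishing probability as $k$ grows. Finally, discrete trading and microstructure noise distort small peaks and will restrict the usable values of $k$. We have not quantified these effects.

## Appendix A. Peaks of Wiener processes

A *zigzag* with $n$ valleys is a polygonal path through the values $0,h_0,l_1,h_1,\dots,l_n,h_n,C$ that alternately rises and falls. Its first and last legs are *outer*, and the other $2n$ legs are *inner*. Suppose that $c$ does not exceed the length of any inner leg. The *excess at level* $c$ of an inner leg is its length minus $c$, and that of an outer leg is its full length.

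We denote the successive excesses by $u_0,d_0,\dots,u_n,d_n$ and put
$$U(c)=\sum u_i=\sum h_i-\sum l_i-nc,\qquad R(c)=\sum(u_i+d_i)=2U(c)-C .$$
Lemma A.3 shows that this agrees with the notation of Section 3.

### A.1. Peaks of prominence at least $c$

Observe $W$ on $[0,T]$ and fix $c>0$. Set $\alpha_0=0$ and
$$\beta_i=\inf\Big\{t\ge\alpha_i:\max_{[\alpha_i,t]}W-W(t)=c\Big\},\qquad \alpha_{i+1}=\inf\Big\{t\ge\beta_i:W(t)-\min_{[\beta_i,t]}W=c\Big\}.$$
Let $n=\max\{i:\alpha_i\le T\}$, which is finite by continuity. Let $h_i$ be the maximum of $W$ on $[\alpha_i,\beta_i\wedge T]$, almost surely attained at a single time $t_i$. Let $l_i$ be the minimum on $[\beta_{i-1},\alpha_i]$, attained at $s_i$.

**Lemma A.1.** *The peaks of prominence at least $c$ are $t_0,\dots,t_n$, and $l_1,\dots,l_n$ are the minima between them. These peaks have the same prominences in $W$ as in the zigzag $(h_0,l_1,\dots,h_n,C)$.*

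**Proof.** Let $t\in[\alpha_i,\alpha_{i+1})\cap[0,T]$ with $t\ne t_i$. If $t\le\beta_i$, then $W(t)<h_i$, and between $t$ and $t_i$ the path stays above $W(t)-c$, by the definition of $\beta_i$. If $t>\beta_i$, the same two conclusions follow from
$$W(t)-c<\min_{[\beta_i,t]}W=\min_{[t_i,t]}W\le h_i-c .$$
In both cases $t$ has prominence less than $c$.

By construction, $W$ stays in $[l_i,h_{i-1}]$ on $[t_{i-1},s_i]$ and in $[l_i,h_i]$ on $[s_i,t_i]$. It is at most $h_0$ before $t_0$ and at most $h_n$ after $t_n$. Hence, on either side of $t_i$, a higher point exists in $W$ exactly when it exists in the zigzag, and the lowest level passed on the way to it is the same. All inner legs have length at least $c$, so these prominences are at least $c$. $\square$

### A.2. Distribution of the zigzag

**Lemma A.2.** *Let $T$ be exponential with rate $\lambda^2/2$ and independent of $W$. On the event that the zigzag of Lemma A.1 has $n$ valleys, its density, on the set of zigzags with all inner legs longer than $c$, is*
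$$\lambda^2\Big(\frac{\lambda}{\sinh\lambda c}\Big)^{2n}e^{-\kappa R(c)},\qquad \kappa=\lambda\coth\lambda c. \tag{A.1}$$

**Proof.** We use the formula of Taylor (1975),
$$\mathrm E\Big[e^{-\lambda^2\beta_0/2};\ \max_{[0,\beta_0]}W\in du\Big]=\frac{\lambda}{\sinh\lambda c}\,e^{-\kappa u}\,du,\qquad u>0. \tag{A.2}$$
We have $u_i=h_i-W(\alpha_i)$ and, for $i<n$, $d_i=W(\beta_i)-l_{i+1}$. By the strong Markov property, symmetry and the lack of memory of $T$, each of the first $2n$ excesses contributes the factor (A.2). The last pair $(u_n,d_n)$ contributes the law $\omega$ of $(H,H-C)$ restricted to the event $\{\alpha_1>T\}$. By (A.2), the mass of $\omega$ is $1-\cosh^{-2}\lambda c=\lambda^2/\kappa^2$.

If $W$ reaches a level $a>0$ before $\beta_0\wedge T$, the construction starts afresh at that moment. Applied to (A.2), this shows that the probability of reaching $a$ in this way is $e^{-\kappa a}$. Applied to $\omega$, it gives
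$$\omega\big((a,\infty)\times A\big)=e^{-\kappa a}\,\omega\big((0,\infty)\times A\big)$$
for every Borel set $A$.

The reversal $W(T-t)-W(T)$ preserves the law of the path and its prominences. By Lemma A.1 it preserves the event $\{\alpha_1>T\}$, and it exchanges $H$ with $H-C$. Thus $\omega$ is symmetric, and its density must be $\lambda^2e^{-\kappa(u+d)}$. Finally, the map from the excesses to the vertices of the zigzag has unit Jacobian. $\square$

### A.3. Volume of the zigzags with given prominences

The next proof inserts the peaks one at a time. Curry (2018) used a similar insertion to count the merge trees with a given barcode.

**Lemma A.3.** *Outside a null set of zigzags with $n$ valleys, the shortest inner leg has length $P_n$, and $U(c)=H+\sum_{j\le n}(P_j-c)$. The image of Lebesgue measure on these zigzags under the map to $(C,H,P_1,\dots,P_n)$ has density $\prod_{j=1}^nR_j$ on the domain $H>\max(0,C)$, $P_1>\dots>P_n>0$.*

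**Proof.** We discard ties and argue by induction, the case $n=0$ being trivial. Let the shortest inner leg join a peak of height $b$ to a valley of height $b-P$. The other leg of this valley is longer, so it leads to a higher peak. Every finite prominence is at least the length of an inner leg adjacent to the peak concerned. Hence the peak $b$ has prominence $P$ and all other peaks have larger prominence, so that $P=P_n$.

Delete this peak and this valley. The deleted peak is lower than its neighbor across the deleted valley. The deleted valley is higher than the valley on the other side of the deleted peak, if there is one. Therefore the result is a zigzag with $n-1$ valleys, its inner legs are longer than $P$, and the remaining prominences are unchanged. The deletion lowers $\sum h_i-\sum l_i$ by $P$. By induction this sum equals $H+\sum_{j\le n}P_j$, which proves the formula for $U(c)$.

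Conversely, take a zigzag with $n-1$ valleys and a number $P>0$ smaller than all its inner legs. Its preimages with shortest inner leg $P$ are obtained by choosing one leg and inserting in it a peak $b$ and a valley $b-P$. The admissible heights are:

- $l+P<b<h$, on an inner leg between $l$ and $h$;
- $0<b<h_0$, on the first leg;
- $C<b<h_{n-1}$, on the last leg.

In each case the length of the interval is the excess of that leg at level $P$. The total length is
$$2\Big(H+\sum_{j<n}(P_j-P)\Big)-C=R_n .$$
The change from the two new vertices to $(b,P)$ has unit Jacobian. Integrating over $b$ and summing over the legs thus multiplies the density by $R_n$. $\square$
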